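\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Do}{\mathrm{Do}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{One Edit at a Time:\\ A short proof of the Pareto-optimal control theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pareto-optimal control theorem of Critch and Russell describes how an agent
should act for principals who disagree about both values and facts: at each step,
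it weights each principal's expected utility by the likelihood that principal gave
to the observations so far. The existing proof passes through policy mixing, a
payoff polytope, a supporting hyperplane, an auxiliary POMDP, and Bellman's
principle.

We give a self-contained proof that invokes none of these. It rests on the formula
for changing a policy at a single history, and it obtains the weights by
differentiating a Nash product. It applies to any number of principals and yields
strictly positive weights. The published statement needs two small corrections,
concerning zero weights and histories that the policy itself rules out. We show
that both are necessary and prove the resulting equivalence in full.
\end{abstract}

\section{Introduction}

Anyone who designs an agent for several owners faces the question: \emph{how
should the agent's priorities respond to what it sees?} \citet{cr} answer it for
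owners, or ``principals'', who want a Pareto-optimal policy. Principal $j$ is
given an initial weight $w^j$. After observations $o_{\le i}$ and actions
$a_{<i}$, the agent counts that principal's expected utility with weight
\[
w^j\,\PP^j(o_{\le i}\mid \Do(a_{<i})),
\]
so that influence flows toward those who predicted well.

The main work in proving this is to find the initial weights. The natural approach
is geometric. One shows that the achievable payoffs form a convex polytope,
supports it with a hyperplane, and then translates the resulting global optimum
into a rule for individual decisions.

The geometry can be skipped. Suppose that Alice and Bob have settled on a
Pareto-optimal policy $\pi$. Let them reopen the negotiation, each with a fallback
slightly worse than $\pi$, and choose a policy that maximizes the product of their
gains over the fallback. No change to a single decision can raise this product.
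Written out, that statement is already the desired rule, with the partial
derivatives of the product as weights. When the fallback is close enough to $\pi$,
the same weights work for $\pi$ itself.

The complete argument consists of one identity, two short lemmas, and the proof of
Theorem~\ref{thm:main}, all in Sections~\ref{sec:edit} and~\ref{sec:main}. Its
only outside ingredients are the chain rule and the compactness of closed bounded
subsets of Euclidean space.

\subsection{Related work}

\paragraph{Shifting priorities.} The theorem extends the aggregation theorem of
\citet{harsanyi}. It appears as Theorem~8 of \citet{critch}, for weak
Pareto-optimality, and as Theorem~3 of \citet{cr}, for the usual notion. These
papers give essentially the same proof, which is the simplest earlier one we know.
\citet{desai} develop the result further and add experiments. Pareto weights that
move with likelihood ratios are also familiar from the study of markets with
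heterogeneous beliefs \citep{blume}.

\paragraph{Multi-objective optimization.} It is classical that the Pareto-optimal
points of a polytope are those that maximize a strictly positive weighted sum
\citep{abb,isermann}; \citet{grand} gives a recent account for policies. To apply
this fact, one must first describe the payoff set, using mixtures of deterministic
policies \citep{kuhn,main} or state-action frequencies \citep{mifrani}. We use none
of these results. We do borrow from \citet{abb} the idea of approaching a
Pareto-optimal point through points with positive weights. Like \citet{mifrani},
we identify policies that differ only where they never go.

\paragraph{Bargaining theory.} The product of gains is due to \citet{nash}. On a
convex set, its maximizer is well known to maximize a weighted sum whose weights
are the reciprocals of the gains; see \citet{shapley}. \citet{che} relate all
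Pareto optima of a closed convex set to sequential Nash bargaining, and
\citet{mandal} maximize Nash products over state-action frequencies.

\paragraph{Dynamic programming and policy gradients.} Our two lemmas adapt
standard ideas. Lemma~\ref{lem:forward} is a one-shot deviation principle, and its
telescoping proof amounts to the performance difference lemma of \citet{kakade}.
Lemma~\ref{lem:backward} combines backward induction with the linearization of a
nonlinear objective, as in policy gradient methods for general utilities
\citep{zhang}. Our contribution is to observe that these two steps, applied to a
Nash product, also produce the weights, so that the geometric half of the proof
can be dropped.

\section{Notation}

We follow the notation of \citet{cr}. Superscripts $j\in\{1,\dots,k\}$ refer to
principals, and an omitted superscript denotes the vector of all $k$ values, as in
$w\cdot V=\sum_j w^jV^j$. We write $\Delta X$ for the probability simplex on a
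finite set $X$. A bar marks a whole sequence, and
$a_{<i}$ means $(a_1,\dots,a_{i-1})$.

\section{Formalism}

\emph{N.B.: The number $k$ of principals is arbitrary throughout.}

\subsection{One agent in several POMDPs}

Principal $j$ models the agent's task by a partially observable Markov decision
process (POMDP) $D^j$, with its own state set $\Ss^j$, probabilities $\PP^j$, and
utility function $U^j$. The utility is any function of the state sequence $\bar s$,
not necessarily additive. The POMDPs are \emph{compatible}: they share an action
set $\Aa$, an observation set $\Oo$, and a horizon $n$. The sets $\Aa$ and $\Oo$
are finite, as the polytope argument of \citet{cr} also requires. The state sets
may be finite, or countable with $U^j$ bounded.

A \emph{history} of length $i\in\{1,\dots,n\}$ is a sequence
$h_i=(o_{\le i},a_{<i})$. A (full-memory) \emph{policy} $\pi$ assigns a
distribution $\pi(h)=\pi(-\mid h)\in\Delta\Aa$ to every history $h$. In $D^j$, an
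outcome then has probability
\begin{equation}\label{eqn:law}
\PP^j(\bar s,\bar o,\bar a;\pi)=\PP^j(s_1)\prod_{t=1}^n
\PP^j(o_t\mid s_t)\,\pi(a_t\mid h_t)\,\PP^j(s_{t+1}\mid s_t,a_t).
\end{equation}
Let $V^j(\pi):=\EE^j[U^j;\pi]$. The set of policies is a finite product of
simplices, hence compact. The payoff vector $V$ is a polynomial in the numbers
$\pi(a\mid h)$, hence continuous.

For $h=(o_{\le i},a_{<i})$, the agent's own contribution to the probability of $h$
is
\[
r_\pi(h):=\prod_{t<i}\pi(a_t\mid h_t).
\]
We say that $\pi$ \emph{rules out} $h$ if $r_\pi(h)=0$.

\begin{definition}[Versions]
A \emph{version} of $\pi$ is a policy that agrees with $\pi$ at every history that
$\pi$ does not rule out.
\end{definition}

Along any outcome, the factors $\pi(a_t\mid h_t)$ agree with those of a version up
to and including the first zero. So all versions of $\pi$ have the same function
$r_\pi$, the same outcome distribution in every POMDP, and the same payoffs.

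\subsection{Pareto-optimal policies and the recursion}

\begin{definition}[Pareto-optimality]
A policy $\pi$ is \emph{Pareto-optimal} if every policy $\sigma$ with
$V^j(\sigma)\ge V^j(\pi)$ for all $j$ has $V(\sigma)=V(\pi)$.
\end{definition}

Fix $h=(o_{\le i},a_{<i})$ and $\alpha\in\Delta\Aa$. Suppose the agent is made to
play $a_{<i}$, then draws $a_i$ from $\alpha$, and then follows $\pi$. As in
\citet{cr}, $\PP^j(o_{\le i}\mid\Do(a_{<i}))$ denotes the resulting probability of
$h$ in $D^j$, and $E^{D^j}_\pi(\alpha;h)$ denotes the conditional expectation of
$U^j$ given $h$. We only need their product,
\[
Q^j_\pi(\alpha;h):=\PP^j(o_{\le i}\mid\Do(a_{<i}))\cdot E^{D^j}_\pi(\alpha;h),
\]
which is taken to be $0$ when the probability is $0$.

\begin{definition}[Greedy policies]
For $w\in\RR^k$, a policy $\pi$ is \emph{$w$-greedy} if at every history $h$ it
satisfies the recursion
\begin{equation}\label{eqn:rec}
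\pi(h)\in\argmax_{\alpha\in\Delta\Aa}\; w\cdot Q_\pi(\alpha;h).
\end{equation}
\end{definition}

\subsection{Example: two boundary cases}

As printed, the theorem of \citet{cr} says that $\pi$ is Pareto-optimal exactly
when it is $w$-greedy for some $w\in\Delta\{1,2\}$. Read literally, each direction
has an exception.

\begin{proposition}\label{prop:examples}
With two principals, each of the following can occur.
\begin{enumerate}
\item[(a)] A policy is $(1,0)$-greedy but is not Pareto-optimal.
\item[(b)] A policy is Pareto-optimal but violates \eqref{eqn:rec}, for every
$w\in\Delta\{1,2\}$, at a history that it rules out.
\item[(c)] A policy satisfies \eqref{eqn:rec}, with positive weights, at all
histories that it does not rule out, but is not Pareto-optimal.
\end{enumerate}
\end{proposition}

The three examples are checked in the appendix. By (a), a correct statement must
exclude zero weights. By (b), it must make allowance for ruled-out histories, and
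by (c), it cannot simply ignore them. We therefore ask for positive weights and a
greedy \emph{version} of $\pi$. These are our only changes to the statement.

\subsection{Editing a policy one history at a time}\label{sec:edit}

Let $h$ have length $i$. By definition, $Q^j_\pi(\alpha;h)$ is the sum, over the
outcomes that pass through $h$, of $U^j(\bar s)$ times the product
\eqref{eqn:law}, with the factors of $r_\pi(h)$ deleted and $\pi(a_i\mid h)$
replaced by $\alpha(a_i)$. Thus it is linear in $\alpha$, and it depends on $\pi$
only at histories longer than $h$.

Now replace $\pi(h)$ by $\alpha$, leaving the rest of $\pi$ alone. The outcomes
through $h$ then contribute $r_\pi(h)Q^j_\pi(\alpha;h)$ to $V^j$, and the other
outcomes are unaffected. So the edit changes $V$ by exactly
\begin{equation}\label{eqn:edit}
r_\pi(h)\,G_\pi(\alpha;h),\qquad\text{where}\quad
G_\pi(\alpha;h):=Q_\pi(\alpha;h)-Q_\pi(\pi(h);h).
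\end{equation}
The factor $r_\pi(h)$ is the same for all principals, whatever their beliefs. In
this notation, \eqref{eqn:rec} says that $w\cdot G_\pi(\alpha;h)\le0$ for all
$\alpha$.

\begin{lemma}[Forward Lemma]\label{lem:forward}
If $\pi$ is $w$-greedy, then $w\cdot V(\sigma)\le w\cdot V(\pi)$ for every policy
$\sigma$. Equality holds if $\pi(a\mid h)>0$ whenever $\sigma(a\mid h)>0$.
\end{lemma}

\begin{proof}
Turn $\pi$ into $\sigma$ by editing one history at a time, shortest first. When
the turn of $h$ comes, the policy still agrees with $\pi$ at $h$ and at all longer
histories. By \eqref{eqn:edit}, the edit changes $w\cdot V$ by a nonnegative
multiple of $w\cdot G_\pi(\sigma(h);h)\le0$. This proves the inequality.

Since $\pi(h)$ maximizes the linear function $w\cdot Q_\pi(-;h)$, so does every
action in its support. If $\sigma$ uses only such actions, every change is zero.
\end{proof}

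\begin{lemma}[Backward Lemma]\label{lem:backward}
Suppose that $\pi$ maximizes $\Phi\circ V$ over all policies, where
$\Phi:\RR^k\to\RR$ is differentiable at $V(\pi)$ with gradient $w$. Then $\pi$ has
a $w$-greedy version. Moreover, $\pi$ itself satisfies \eqref{eqn:rec} wherever
$r_\pi(h)>0$.
\end{lemma}

\begin{proof}
Let $\rho$ be any version of $\pi$, and suppose $r_\pi(h)>0$. For
$\alpha\in\Delta\Aa$ and $t\in[0,1]$, replacing $\rho(h)$ by
$(1-t)\rho(h)+t\alpha$ gives the payoff $V(\pi)+t\,r_\pi(h)\,G_\rho(\alpha;h)$, by
\eqref{eqn:edit}. Along this segment $\Phi$ is largest at $t=0$, and
differentiating there gives $w\cdot G_\rho(\alpha;h)\le0$. So every version of
$\pi$, including $\pi$, satisfies \eqref{eqn:rec} at $h$.

Now visit the histories that $\pi$ rules out, longest first, and edit the policy
at each to satisfy \eqref{eqn:rec}. No edit changes $Q$ at the current history or
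at one already visited. The result is a version of $\pi$ that satisfies
\eqref{eqn:rec} at these histories too.
\end{proof}

\subsection{Characterizing Pareto-optimality by bargaining}\label{sec:main}

\begin{theorem}[Pareto-optimal control theorem]\label{thm:main}
Let $D^1,\dots,D^k$ be compatible POMDPs. A policy $\pi$ is Pareto-optimal if and
only if there are strictly positive weights $w\in\Delta\{1,\dots,k\}$ and a
version $\rho$ of $\pi$ such that, at every history $h_i=(o_{\le i},a_{<i})$,
\[
\rho(-\mid h_i)\in\argmax_{\alpha\in\Delta\Aa}\;\sum_{j=1}^k
w^j\,\PP^j(o_{\le i}\mid\Do(a_{<i}))\cdot E^{D^j}_\rho(\alpha;h_i).
\]
In that case $\pi$ itself satisfies this recursion at every history that it does
not rule out.
\end{theorem}

\begin{proof}
The displayed condition says that $\rho$ is $w$-greedy. If it holds, then $\rho$
maximizes $w\cdot V$ by Lemma~\ref{lem:forward}, and hence so does $\pi$. As the
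weights are positive, $\pi$ is Pareto-optimal. The last sentence of the theorem
follows from Lemma~\ref{lem:backward} with $\Phi(x)=w\cdot x$.

Conversely, let $\pi$ be Pareto-optimal. For $m=1,2,\dots$, choose by compactness
a policy $\sigma_m$ whose payoff maximizes the Nash product
\[
\Phi_m(x):=\prod_{j=1}^k\max\{0,\;x^j-V^j(\pi)+1/m\}.
\]
Since $\Phi_m(V(\pi))>0$, every factor is positive at $V(\sigma_m)$:
\begin{equation}\label{eqn:near}
V^j(\sigma_m)>V^j(\pi)-1/m\qquad\text{for all } j.
\end{equation}
So $\Phi_m$ is differentiable there, with a strictly positive gradient $w_m$. By
Lemma~\ref{lem:backward}, we may take $\sigma_m$ to be $w_m$-greedy.

Some subsequence of the $\sigma_m$ converges to a policy $\sigma$. By
\eqref{eqn:near} and Pareto-optimality, $V(\sigma)=V(\pi)$. Fix $m$ so far along
the subsequence that $\sigma_m(a\mid h)>0$ for each of the finitely many pairs
with $\sigma(a\mid h)>0$, and put $w=w_m$. The two parts of
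Lemma~\ref{lem:forward}, applied to $\sigma_m$, give
\[
w\cdot V(\pi)=w\cdot V(\sigma)=w\cdot V(\sigma_m)=\max_\tau\, w\cdot V(\tau).
\]
Lemma~\ref{lem:backward}, with $\Phi(x)=w\cdot x$, now provides a $w$-greedy
version of $\pi$. Rescaling $w$ to have sum $1$ completes the proof.
\end{proof}

\emph{N.B.: If zero weights are allowed, the same condition characterizes weak
Pareto-optimality, the notion used by \citet{critch}. The appendix derives this
from the same policies $\sigma_m$. It also checks that allowing lotteries over
policies changes nothing.}

\medskip
With a common prior, the weights stop moving.

\begin{corollary}[Harsanyi's formula]
Suppose the $D^j$ differ only in their utility functions. Then $\pi$ is
Pareto-optimal if and only if, for some strictly positive $w$, some version $\rho$
of $\pi$ satisfies
\[
\rho(-\mid h_i)\in\argmax_{\alpha\in\Delta\Aa}\;
\EE\Bigl[\,\sum_j w^jU^j\Bigm| h_i;\ a_i\sim\alpha;\ \rho_{>i}\Bigr]
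\]
whenever $\PP(o_{\le i}\mid\Do(a_{<i}))>0$.
\end{corollary}

\begin{proof}
The $k$ likelihoods in Theorem~\ref{thm:main} coincide. Where they are positive
they can be divided out, and where they vanish the recursion imposes no condition.
\end{proof}

\section{Conclusion}

The shifting priorities of Theorem~\ref{thm:main} can be read off from
\eqref{eqn:edit}. In advance, a decision at $h$ matters to a principal in
proportion to how likely that principal thinks $h$ is. The agent's share of that
likelihood is common to everyone and cancels. The environment's share remains in
the weights.

\subsection{Implications for the structure of the proof}

The final calculation in \citet{cr} is brief because three earlier results carry
the work. The Polytope Lemma assumes that policies can be mixed, asserts that the
payoffs form a polytope, and appeals to supporting hyperplanes. The Mixture Lemma
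constructs a new POMDP, which must later be taken apart by Bayes' rule. The
separability proposition is quoted from Bellman. Parts (a) and (b) of
Proposition~\ref{prop:examples} are exceptions to the first and third of these
results, so completing that route also takes the positive-weight theorem for
polytopes and a treatment of ruled-out histories.

In the present proof, Lemmas~\ref{lem:forward} and~\ref{lem:backward} with
\emph{linear} $\Phi$ are just a proof of the corrected separability proposition,
which the earlier route needs in any case. Allowing a differentiable $\Phi$ costs
one use of the chain rule. In return, the two paragraphs on the Nash product
replace all the rest, and we never need to know that the payoff set is convex.

\subsection{Future work}

The proof gives no bound on how large $m$ must be, and hence none on how unequal
the weights must be. It would be useful to have such bounds for natural classes of
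POMDPs, since they would limit how little initial influence a principal can have
under a Pareto-optimal policy.

\section{Appendix}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
Take a single observation and $\Aa=\{0,1\}$. Both principals believe that the
state simply records the actions taken so far, so all likelihoods equal $1$.
\begin{enumerate}
\item[(a)] Let $n=1$, $U^1=0$, and $U^2=a_1$. Playing $0$ is $(1,0)$-greedy, but
playing $1$ is a Pareto improvement.
\item[(b)] Let $n=2$ and $U^1=U^2=a_1+a_2$. The policy ``play $a_1=1$, then
$a_2=a_1$'' gives both principals the maximum utility $2$. At the ruled-out
history with $a_1=0$ it plays $0$, whereas \eqref{eqn:rec} demands $1$ for every
$w\in\Delta\{1,2\}$.
\item[(c)] Let $n=2$ and $U^1=U^2=a_1a_2$, and play $0$ at every history. At the
first step, and again after $a_1=0$, both actions yield utility $0$, so
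\eqref{eqn:rec} holds there for every $w$. Yet always playing $1$ is better for
both principals. \qedhere
\end{enumerate}
\end{proof}

Call $\pi$ \emph{weakly Pareto-optimal} if no policy is strictly better for every
principal.

\begin{proposition}[Zero weights]
A policy $\pi$ is weakly Pareto-optimal if and only if it has a $w$-greedy version
for some $w\in\Delta\{1,\dots,k\}$.
\end{proposition}

\begin{proof}
If such a version exists, then $\pi$ maximizes $w\cdot V$ by
Lemma~\ref{lem:forward}, so no policy is strictly better for everyone.

Conversely, construct $\sigma_m$ and $w_m$ as in the proof of
Theorem~\ref{thm:main}; that construction applies to any $\pi$. Rescale $w_m$ to
have sum $1$. Let $g_m^j:=V^j(\sigma_m)-V^j(\pi)+1/m>0$ be the factors of the Nash
product. Since $w_m$ is proportional to its gradient, the $k$ numbers $w_m^jg_m^j$
are equal. Weak Pareto-optimality gives $g_m^j\le1/m$ for some $j$, so all these
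numbers are at most $1/m$. By Lemma~\ref{lem:forward}, every policy $\tau$
satisfies
\[
w_m\cdot\bigl(V(\tau)-V(\pi)\bigr)\le w_m\cdot\bigl(V(\sigma_m)-V(\pi)\bigr)
\le w_m\cdot g_m\le k/m.
\]
Hence $\pi$ maximizes $w\cdot V$ for any limit point $w\in\Delta\{1,\dots,k\}$ of
the $w_m$, and Lemma~\ref{lem:backward} applies.
\end{proof}

\paragraph{Lotteries.} \citet{cr} also let the agent draw one of several policies
$\pi_\ell$ at the outset, with probabilities $\lambda_\ell$. As \citet{kuhn}
observed, this adds no new behavior. The lottery's conditional action
probabilities are
\[
\pi(a\mid h)=\frac{\sum_\ell\lambda_\ell\,r_{\pi_\ell}(h)\,\pi_\ell(a\mid h)}
{\sum_\ell\lambda_\ell\,r_{\pi_\ell}(h)},
\]
with $\pi(h)$ arbitrary where the denominator vanishes. Along any outcome these
fractions telescope, giving
$\prod_t\pi(a_t\mid h_t)=\sum_\ell\lambda_\ell\prod_t\pi_\ell(a_t\mid h_t)$. By
\eqref{eqn:law}, the policy $\pi$ has the same outcome distribution as the lottery
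in every $D^j$, so Theorem~\ref{thm:main} covers lotteries as well.

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1953)]{abb}
K.~J. Arrow, E.~W. Barankin, and D.~Blackwell. Admissible points of convex sets.
In \emph{Contributions to the Theory of Games II}, pages 87--91. Princeton
University Press, 1953.

\bibitem[Blume and Easley(2006)]{blume}
L.~Blume and D.~Easley. If you're so smart, why aren't you rich? Belief selection
in complete and incomplete markets. \emph{Econometrica}, 74:929--966, 2006.

\bibitem[Che et~al.(2020)]{che}
Y.-K. Che, J.~Kim, F.~Kojima, and C.~T. Ryan. Characterizing Pareto optima:
Sequential utilitarian welfare maximization. arXiv:2008.10819, 2020. Later titled
\emph{``Near'' weighted utilitarian characterizations of Pareto optima}.

\bibitem[Critch(2017)]{critch}
A.~Critch. Toward negotiable reinforcement learning: Shifting priorities in Pareto
optimal sequential decision-making. arXiv:1701.01302, 2017.

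\bibitem[Critch and Russell(2017)]{cr}
A.~Critch and S.~Russell. Servant of many masters: Shifting priorities in
Pareto-optimal sequential decision-making. arXiv:1711.00363, 2017.

\bibitem[Desai et~al.(2018)]{desai}
N.~Desai, A.~Critch, and S.~Russell. Negotiable reinforcement learning for Pareto
optimal sequential decision-making. In \emph{NeurIPS}, pages 4712--4720, 2018.

\bibitem[Grand-Cl\'ement(2026)]{grand}
J.~Grand-Cl\'ement. Robust Markov decision processes: An introduction using convex
optimization and game theory. arXiv:2611.06672, 2026.

\bibitem[Harsanyi(1955)]{harsanyi}
J.~C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal
comparisons of utility. \emph{Journal of Political Economy}, 63:309--321, 1955.

\bibitem[Isermann(1974)]{isermann}
H.~Isermann. Proper efficiency and the linear vector maximum problem.
\emph{Operations Research}, 22:189--191, 1974.

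\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. In \emph{ICML}, pages 267--274, 2002.

\bibitem[Kuhn(1953)]{kuhn}
H.~W. Kuhn. Extensive games and the problem of information. In \emph{Contributions
to the Theory of Games II}, pages 193--216. Princeton University Press, 1953.

\bibitem[Main and Randour(2025)]{main}
J.~C.~A. Main and M.~Randour. Mixing any cocktail with limited ingredients: On the
structure of payoff sets in multi-objective POMDPs and its impact on randomised
strategies. arXiv:2502.18296, 2025.

\bibitem[Mandal and Gan(2022)]{mandal}
D.~Mandal and J.~Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.

\bibitem[Mifrani and Noll(2025)]{mifrani}
A.~Mifrani and D.~Noll. Linear programming for finite-horizon vector-valued Markov
decision processes. arXiv:2502.13697, 2025.

\bibitem[Nash(1950)]{nash}
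J.~F. Nash. The bargaining problem. \emph{Econometrica}, 18:155--162, 1950.

\bibitem[Shapley(1969)]{shapley}
L.~S. Shapley. Utility comparison and the theory of games. In \emph{La
D\'ecision}, pages 251--263. \'Editions du CNRS, 1969.

\bibitem[Zhang et~al.(2020)]{zhang}
J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang. Variational policy
gradient method for reinforcement learning with general utilities. In
\emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
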